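# RLSGD: Optimal Dimension-Free Byzantine-Robust Learning in Three Rounds and Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex learning on $n$ devices that store $m$ samples each, when a constant fraction of the devices is controlled by an attacker who knows all the data. We give a three-round, polynomial-time variant of local SGD whose population error does not depend on the dimension. Up to logarithms, the error is $m^{-1/2}+(nm)^{-1/4}+\zeta^{1/2}$ for Lipschitz losses and $m^{-1/2}+(nm)^{-1/3}+\zeta^{2/3}$ for smooth losses, where $\zeta$ measures how far the data are from IID. No algorithm improves on these rates, even with unlimited computation and communication. The main tool is a way for one worker to imitate another worker's model using only its own samples.

## 1 Introduction

On-device learning trains a shared model from small datasets held by many untrusted devices. Xie, Koyejo and Gupta [26] proposed SLSGD for this task: workers run local SGD, and the server aggregates their models robustly. The purpose of such a system is a model that is accurate on new data, obtained with little synchronization. Three obstacles make this hard to guarantee.

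- **The attacker knows the stored data.** Byzantine workers are customarily assumed to be omniscient. They can therefore push the model in a direction that is harmless on every stored sample and harmful on new ones. Validation on stored data cannot detect this.
- **Models are large.** Uniform convergence rules out such directions, but at the price of a term like $\sqrt{d/(nm)}$ in dimension $d$. This is vacuous when parameters outnumber samples.
- **Honest models are spread out.** With learning rate $\gamma$, honest local models can differ by $\gamma\sqrt m$, and robust aggregation guarantees an error of the same order. Balancing it against the optimization error $1/(\gamma m)$ gives only $m^{-1/4}$, however many workers there are. One honest worker alone achieves $m^{-1/2}$.

We address these obstacles with Replayed Local SGD (RLSGD), which has two main components.

- **Replay.** Each worker retrains once for every other worker. It uses only its own samples, but selects them by rejection sampling so as to imitate the other worker's model. For IID data, the difference in any fixed direction falls from $\gamma\sqrt m$ to about $\gamma$, the influence of a single sample.
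- **Certified aggregation.** Through replay, an attacker can only influence which samples an honest worker selects. This leaves few enough possible models for validation to be sound. A semidefinite program then finds a point close to the convex hull of validated honest models.

Our contributions are the following.

- We prove a dimension-free bound on the population error of RLSGD. The algorithm takes three rounds and polynomial time. It needs no trusted data, fresh samples or secret randomness.
- We prove that this bound is optimal up to logarithms for a constant fraction of Byzantine workers, for all $n$ and $m$ and all levels of heterogeneity and smoothness.
- For IID data, Lipschitz losses and a small Byzantine fraction $\delta$, we give a polynomial-time variant. Up to logarithms, it is optimal outside the range $\delta^2n<m<n/\delta$, and within a factor $\delta^{-1/6}$ inside it.

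## 2 Related Work

RLSGD builds on SLSGD [26] and differs from it in two ways.

1. The bound in [26] contains a residual term governed by the gradient bound and the distance of the iterates from the optimum. Our bound is explicit in the sample sizes and the heterogeneity, and comes with a matching lower bound. We treat only convex losses.
2. SLSGD aggregates independently trained models. RLSGD first couples the models.

Earlier population guarantees for stored data pay for the dimension through uniform convergence [7, 23, 28]. The same holds for the optimal algorithm of Gao et al. [13] for contaminated samples with bounded gradient covariance. Alistarh et al. [1] obtain the dimension-free rate $\tilde O(1/m+1/\sqrt{nm}+\delta/\sqrt m)$ for smooth losses. Their attacker sees only the gradients computed so far, and Theorem 3 shows that their rate is impossible against an attacker who knows the data in advance.

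Another line of work studies optimization error under heterogeneity [2, 14, 17, 21]. Boudou et al. [5] bound the generalization error of robust gradient descent through stability, but the Byzantine part of their bound does not decrease with $m$. Untrusted batches were introduced in [19]. The general reduction from adaptive to oblivious attackers in [4] depends on the size of the data domain.

Finding a point exactly in the convex hull of the honest vectors requires $n>(d+1)q$ in the worst case, where $q$ is the number of Byzantine workers [25]. We obtain an approximate form of this property in every dimension.

Several known ideas enter our proofs.

- Replay is motivated by Eldan's observation that conditioning on a Gaussian perturbation reduces covariance [11], and by posterior resampling in adaptive data analysis [16]. Its analysis uses the Gaussian mechanism [9] and the stability of SGD [15].
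- Spectral certificates come from robust mean estimation [8, 22].
- Validation of untrusted updates appears in Zeno [27]. Our analysis of it adapts the Bregman-divergence argument of Carmon, Livni and Yehudayoff [6].
- The lower bound combines the overfitting constructions of [12, 20] with the correlation argument behind tracing attacks [3, 10].

## 3 Problem Formulation

Let $X$ be the unit ball of $\mathbb R^d$. Worker $i\in[n]$ stores $m$ samples from a distribution $\mathcal D^i$, and all samples are independent. The goal is to solve

$$\min_{x\in X}F(x),\qquad F=\frac1n\sum_{i\in[n]}F^i,\qquad F^i(x)=\mathbb E_{z\sim\mathcal D^i}f(x;z).$$

Fix a minimizer $x_*$. The *error* of a model $x$ is $F(x)-F(x_*)$.

| Notation | Description |
|---|---|
| $n$, $m$, $N=nm$ | Workers, samples per worker, total samples |
| $q$, $\delta=q/n$ | Bound on the number and fraction of Byzantine workers |
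| $\zeta$, $L$ | Heterogeneity and smoothness |
| $H$, $\gamma$ | Number of local iterations and learning rate |
| $y_j$ | Local model of worker $j$ |
| $y_{ij}$ | Model of worker $i$ imitating worker $j$ |
| $\lVert\cdot\rVert$ | Euclidean norm, or operator norm of a matrix |
| $C$, $c$ | Positive universal constants, which may change between lines |

### 3.1 Non-IID Local Datasets

Define

$$\operatorname{dist}(z,z')=\sup_{x\in X}\|\nabla f(x;z)-\nabla f(x;z')\|.$$

We measure heterogeneity by the Wasserstein distance for this cost. It is small when devices differ slightly on all samples, or arbitrarily on a small fraction of samples.

### 3.2 Data Poisoning

A compromised worker may replace its dataset, or may ignore the protocol altogether. Our upper bounds allow both. Our lower bound uses only poisoned datasets.

## 4 Methodology

A local iteration is the proximal SGD step

$$\operatorname{Step}(x;z)=\operatorname*{argmin}_{v\in X}\Big\{f(v;z)+\frac{\|v-x\|^2}{2\gamma}\Big\}.$$

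For samples $z_1,\dots,z_H$, let $x_0=0$ and $x_t=\operatorname{Step}(x_{t-1};z_t)$. The trained model is

$$A(z_1,\dots,z_H)=\frac1H\sum_{t=1}^Hx_t.$$

The symbol $\bot$ denotes a dummy sample with zero loss, so $\operatorname{Step}(x;\bot)=x$.

Each worker $k$ divides its data into a *pool* of $\lfloor m/2\rfloor$ samples and a *validation set*, whose average loss is $\hat F^k$. The server replaces any vector that is missing or outside $X$ by $0$.

**Algorithm 1: RLSGD**

1. *Train.* Each worker $j$ trains on the first $H$ samples of its pool and pushes its trajectory $x^j_1,\dots,x^j_H$. The server broadcasts the trajectories. Set $x^j_0=0$ and $y_j=\frac1H\sum_{t=1}^Hx^j_t$.
2. *Replay.* Each worker $i$ pushes $y_{ii}=y_i$ and $y_{ij}=\operatorname{Replay}(i,j)$ for all $j\ne i$. The server broadcasts these candidates.
3. *Vote.* Worker $k$ approves a candidate $y$ if $\hat F^k(y)\le\hat F^k(y_k)+\tau$. Candidates with at least $n-q$ approvals are *admitted*. The server outputs the aggregate $\hat x$ of Definition 2.

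**Algorithm 2: Replay$(i,j)$, run locally by worker $i$**

1. Draw $w=y_j+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$. Start from the beginning of the pool.
2. For $t=H,H-1,\dots,1$:
   - For a sample $z$, form a trajectory by keeping $x^j_0,\dots,x^j_{t-1}$ and continuing with steps on $z,z_{t+1},\dots,z_H$. Let $Y(z)$ be the average of its iterates $1,\dots,H$.
   - Let $a(z)$ be the following number, clipped to $[1/2,2]$:
   $$\exp\Big(\frac{\|w-Y(\bot)\|^2-\|w-Y(z)\|^2}{2\sigma^2}\Big).$$
   - Read further samples $z$ from the pool, accepting each with probability $a(z)/2$. Let $z_t$ be the first one accepted.
3. Return $A(z_1,\dots,z_H)$. If the pool ran out, or this model is farther than $R$ from $y_i$, return $y_i$ instead.

Different calls to Replay use independent coins.

### 4.1 Threat Model and Defense Technique

**Definition 1 (Threat Model).** The attacker knows the distributions, every sample and every random coin. It chooses a set $B$ of at most $q$ workers and dictates their messages. The other workers are *honest*.

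**Definition 2 (Certified Aggregation).** Let $e_{ij}=y_{ij}-y_j$. Consider weights $c_{ij}\ge0$ that sum to one, vanish unless $y_{ij}$ is admitted, and satisfy

$$c_{ij}\le\frac{1}{n-q}\sum_{k}c_{kj}\qquad\text{for all }i,j.$$

Among these weights, minimize $\|\sum_{i,j}c_{ij}e_{ij}e_{ij}^\top\|$ to within an additive $\sigma^2$. Output $\hat x=\sum_{i,j}c_{ij}y_{ij}$, or $0$ if no such weights exist.

**Remark 1.** The aggregation is a semidefinite program with $O(n^2)$ variables. Each worker pushes at most $m+n$ vectors and $n^2$ bits. It performs $O(nm^2)$ local iterations and $O(n^2m)$ loss evaluations. If $\gamma\le2/L$, projected gradient steps may replace proximal steps, since they have the properties used in Lemma 1.

## 5 Convergence Analysis

We first analyze replay between two honest workers, and then the whole algorithm under attack. The proofs are in the appendix.

### 5.1 Assumptions

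**Assumption 1 (Losses).** Each $f(\cdot;z)$ is convex and differentiable on $\mathbb R^d$, with $\|\nabla f\|\le1$. Its gradient is $L$-Lipschitz, where $L\in[1,\infty]$. The value $L=\infty$ imposes no smoothness bound.

**Assumption 2 (Heterogeneity).** There is $\zeta\in[0,1]$ such that every two distributions $\mathcal D^i,\mathcal D^j$ have a coupling with $\mathbb E\operatorname{dist}(z,z')\le\zeta$.

**Assumption 3 (Honest Majority).** $1\le q\le n/3$.

Assumption 2 implies $\|\nabla F^i-\nabla F\|\le\zeta$ on $X$, and is stronger than that condition.

For a failure probability $p\in(0,1)$, define

$$\ell=\log\frac{CN^3}{p},\qquad\rho=\zeta+\frac1{\sqrt N},\qquad\lambda=\frac1{\sqrt m}+\min\big\{\delta^{1/4}\rho^{1/2},(L\rho^2)^{1/3}\big\},\qquad\varepsilon=\lambda+\zeta+\sqrt{\frac\ell m}.$$

The parameters of the algorithm are

$$H=\lfloor m/16\rfloor,\quad\gamma=\frac1{\lambda H},\quad\sigma=16\gamma\sqrt\ell\,(1+H\zeta),\quad R=\gamma\big(6\sqrt{H\ell}+H\zeta\big),\quad\tau=C\varepsilon.$$

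If $H<4\ell$, the server outputs $0$, and Theorem 2 holds because every error is at most $2$. From now on we assume $H\ge4\ell$.

### 5.2 Replay without Data Poisoning

**Theorem 1.** Let $i\ne j$ be workers that follow the protocol. Run steps 1 and 2 of Replay$(i,j)$ with an unlimited pool, producing $\mathbf z=(z_1,\dots,z_H)$ and $w$. Let $\tilde{\mathbf z}\sim(\mathcal D^i)^H$ and $\tilde\xi\sim\mathcal N(0,I)$ be independent. Then every measurable $\psi$ with values in $[0,1]$ satisfies

$$\mathbb E\,\psi(\mathbf z,w)\le3\,\mathbb E\,\psi\big(\tilde{\mathbf z},A(\tilde{\mathbf z})+\sigma\tilde\xi\big)+18He^{-\ell}.$$

**Remark 2.** The selected samples behave like a fresh dataset, so the replayed model is as accurate as an ordinary local model. Moreover, the same vector $w$ behaves like a Gaussian perturbation of both $y_j$ and $y_{ij}$. The two models therefore differ by about $\sigma$ in each fixed direction. The proof uses only the stability of $A$.

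### 5.3 Convergence with Data Poisoning

**Theorem 2.** Under Assumptions 1–3, with probability at least $1-p$, the output of RLSGD under any attack satisfies

$$F(\hat x)-F(x_*)\le C\ell^2\Big(\frac1{\sqrt m}+\zeta+\min\big\{\delta^{1/4}\rho^{1/2},\ (L\rho^2)^{1/3}\big\}\Big).$$

When $\delta$ is small, it helps to let several devices act as one worker.

**Corollary 1.** If $\zeta=0$, there is a polynomial-time protocol whose error, with probability at least $1-p$, is at most

$$C\ell^2\Big(\sqrt{\frac\delta m}+\Big(\frac\delta N\Big)^{1/4}+\Big(\frac{\delta}{mN}\Big)^{1/6}\Big).$$

### 5.4 Optimality

**Theorem 3.** Fix $n,m,q,\zeta,L$ as in Assumptions 1–3. Let $d\ge CN^2$ and

$$\rho_*=\delta\zeta+\frac\delta m+\sqrt{\frac\delta N}.$$

For every algorithm with output in $X$, even one that receives all the datasets, there are an instance and a data-poisoning attack such that

$$\mathbb E[F(\hat x)-F(x_*)]\ge c\Big(\frac1{\sqrt N}+\frac\delta{\sqrt m}+\min\big\{\rho_*^{1/2},\ (L\rho_*^2)^{1/3}\big\}\Big).$$

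The attack chooses $B$ without looking at the samples, and does not use the algorithm's coins.

**Remark 3.** Let $\delta$ be a constant and take $p=1/N$. Theorems 2 and 3 identify the dimension-free minimax error as

$$\tilde\Theta\Big(\frac1{\sqrt m}+\min\big\{\rho^{1/2},(L\rho^2)^{1/3}\big\}\Big),\qquad\rho=\zeta+\frac1{\sqrt{nm}}.$$

## 6 Discussion

Ignoring logarithms, the bounds have the following consequences in high dimension.

- *Constant $\delta$, IID data.* The server matches the error $m^{-1/2}$ of one honest worker exactly when $n\gtrsim m$ for Lipschitz losses, or $n\gtrsim\sqrt m$ for $L=1$.
- *Constant $\delta$, non-IID data.* Heterogeneity costs $\zeta^{1/2}$ for Lipschitz losses and $\zeta^{2/3}$ for $L=1$.
- *Small $\delta$, IID data, Lipschitz losses.* The first two terms of Corollary 1 are necessary. The third is dominated by them if $m\le\delta^2n$ or $m\ge n/\delta$, and never exceeds $\delta^{-1/6}$ times their sum. We have not closed this gap. Nor does Theorem 2 match the lower bound in its joint dependence on $\zeta$ and small $\delta$.

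RLSGD sends no raw samples, but trajectories reveal gradients, and we make no privacy claim.

## 7 Conclusion

Against a constant fraction of omniscient workers, three rounds and polynomial time suffice for the best possible dimension-free population error. Open problems include the optimal efficient rate for every $\delta$, shorter messages, and replacing Assumption 2 by bounded gradient dissimilarity.

# Appendix

## A Proofs

Besides the Hoeffding, Azuma and Gaussian concentration inequalities, we use two published results.

**Fact 1 [18].** A sum of $k$ martingale differences in $\mathbb R^d$, each of norm at most $M$, has norm at most $M\sqrt{2k\ell}$ with probability at least $1-2e^{-\ell}$.

**Fact 2.** Let $v_1,\dots,v_k$ be independent vectors of norm at most $R$, and let $s\ge\max\{\|\sum_i\mathbb Ev_iv_i^\top\|,\ \ell R^2\}$. Then $\|\sum_iv_iv_i^\top\|\le8s$ with probability at least $1-2(k+1)e^{-\ell}$.

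Fact 2 is the intrinsic-dimension matrix Chernoff bound [24, Theorem 7.2.1]. Apply it with the matrix obtained from $\sum_i\mathbb Ev_iv_i^\top$ by raising its top eigenvalue to $s$. This matrix has intrinsic dimension at most $k+1$.

### A.1 Local Training

Let $\mu_i=\mathbb EA(\mathbf z)$ for $\mathbf z\sim(\mathcal D^i)^H$. Since $H\ge m/32$ and $\lambda^2m\ge1$, we have $\gamma\le32\lambda$.

**Lemma 1.**

(a) Changing one argument of $A$ from $z$ to $z'$ moves its value by at most $\gamma\operatorname{dist}(z,z')$. In particular, $\|\mu_i-\mu_j\|\le\gamma H\zeta$.

(b) If $\mathbf z\sim(\mathcal D^i)^H$, then with probability at least $1-3e^{-\ell}$, the model $A(\mathbf z)$ has error at most $C\varepsilon$ and satisfies $\|A(\mathbf z)-\mu_i\|\le3\gamma\sqrt{H\ell}$.

*Proof.* (a) Let $v=\operatorname{Step}(x;z)$ and $v'=\operatorname{Step}(x;z')$. Adding the strong convexity inequalities of the two minimization problems gives

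$$\|v-v'\|^2/\gamma\le\operatorname{dist}(z,z')\,\|v-v'\|.$$

Later steps are nonexpansive in $x$, so every iterate moves by at most $\gamma\operatorname{dist}(z,z')$. For the means, change the $H$ arguments one at a time, using the coupling in Assumption 2.

(b) Strong convexity also gives

$$2\gamma\big(f(x_t;z_t)-f(x_*;z_t)\big)\le\|x_{t-1}-x_*\|^2-\|x_t-x_*\|^2-\|x_t-x_{t-1}\|^2.$$

Use $f(x_{t-1};z_t)\le f(x_t;z_t)+\|x_t-x_{t-1}\|$ and sum over $t$ to get

$$\sum_t\big(f(x_{t-1};z_t)-f(x_*;z_t)\big)\le\frac1{2\gamma}+\frac{\gamma H}2.$$

By Azuma's inequality, replacing $f(\cdot;z_t)$ by $F^i$ costs at most $C\sqrt{H\ell}$, except with probability $e^{-\ell}$. Replacing $F^i$ by $F$ costs at most $2H\zeta$, and shifting the index from $t-1$ to $t$ costs at most $1$. Dividing by $H$ and using convexity bounds the error.

By (a), the Doob martingale of $A(\mathbf z)$ has increments of norm at most $2\gamma$. Fact 1 then bounds the distance to $\mu_i$. ∎

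### A.2 Proof of Theorem 1

For $0\le t\le H$, let $Q_t$ be the following law of $(z_1,\dots,z_H,w)$. The first $t$ samples come from $\mathcal D^j$ and the rest from $\mathcal D^i$, all independently, and $w=A(z_1,\dots,z_H)+\sigma\xi$.

View Replay as starting from worker $j$'s training samples together with $w$. This state has law $Q_H$. Iteration $t$ is a Markov kernel $K_t$ that discards the $t$th sample and draws a new one with density proportional to $a$ with respect to $\mathcal D^i$. In that iteration, $Y(z)$ is the value of $A$ on the current samples with $z$ in position $t$.

We show that every $\psi$ with values in $[0,1]$ satisfies

$$\mathbb E_{Q_tK_t}\psi\le(1+1/H)\,\mathbb E_{Q_{t-1}}\psi+6e^{-\ell}.\tag{1}$$

Kernels map $[0,1]$-valued functions to $[0,1]$-valued functions, so (1) can be iterated. This proves the theorem, since $(1+1/H)^H\le3$.

Condition on the samples outside position $t$, whose law is the same under $Q_t$ and $Q_{t-1}$. Put

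$$\theta=\frac\gamma\sigma,\qquad g=\frac{w-Y(\bot)}\sigma,\qquad d_z=\frac{Y(z)-Y(\bot)}\sigma,\qquad\Lambda(z)=\langle g,d_z\rangle-\frac{\|d_z\|^2}2.$$

Lemma 1(a) gives $\|d_z\|\le\theta\le1/(16\sqrt\ell)$. The function $a$ is $e^\Lambda$ clipped to $[1/2,2]$.

Under $Q_t$, the pair $(z_t,g)$ has density $e^\Lambda$ with respect to $\mathcal D^j\times\mathcal N(0,I)$. Under $Q_{t-1}$, it has density $e^\Lambda$ with respect to $\mathcal D^i\times\mathcal N(0,I)$. Write $\mathbb E_g,\mathbb E_i,\mathbb E_j$ for expectation under $\mathcal N(0,I),\mathcal D^i,\mathcal D^j$.

*Clipping has little effect.* Fix $z$. The variable $\Lambda(z)$ is Gaussian with variance $\|d_z\|^2$ and mean $-\|d_z\|^2/2$. After weighting by $e^\Lambda$, it has the same variance and mean $\|d_z\|^2/2$. Gaussian tail bounds give

$$\mathbb E_g|e^\Lambda-a|\le\mathbb E_g\big[e^\Lambda\mathbf 1_{\Lambda>\log2}\big]+\Pr(\Lambda<-\log2)\le e^{-\ell}.\tag{2}$$

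*The normalizing constants are close.* Let $Z_i=\mathbb E_ia$ and $Z_j=\mathbb E_ja$. These are functions of $g$ with values in $[1/2,2]$. Couple $z\sim\mathcal D^i$ and $z'\sim\mathcal D^j$ as in Assumption 2, so that $\mathbb E\|d_z-d_{z'}\|\le\theta\zeta$. Since $a$ is a $2$-Lipschitz function of $\Lambda$,

$$|Z_i-Z_j|\le2\,\mathbb E_{z,z'}|\langle g,d_z-d_{z'}\rangle|+2\theta^2\zeta.$$

The expectation on the right is a $\theta\zeta$-Lipschitz function of $g$, with mean at most $\theta\zeta$. By Gaussian concentration, except with probability $e^{-\ell}$,

$$|Z_i-Z_j|\le2\theta\zeta(1+\sqrt{2\ell}+\theta)\le8\theta\zeta\sqrt\ell\le\frac1{2H}.$$

On this event, $Z_j/Z_i\le1+1/H$.

*Conclusion.* Using (2), $Z_j\le2$ and $\mathbb E_i[a\psi]/Z_i\le1$, we obtain

$$\mathbb E_{Q_tK_t}\psi=\mathbb E_g\Big[\mathbb E_j[e^\Lambda]\,\frac{\mathbb E_i[a\psi]}{Z_i}\Big]\le\mathbb E_g\Big[\frac{Z_j}{Z_i}\mathbb E_i[a\psi]\Big]+e^{-\ell}\le\Big(1+\frac1H\Big)\mathbb E_g\mathbb E_i[a\psi]+3e^{-\ell}.$$

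A second use of (2) replaces $a$ by $e^\Lambda$ and proves (1). ∎

### A.3 Proof of Theorem 2

The *clean execution* is the run in which all $n$ workers follow the protocol, with the same data and coins as the real run. For honest $i$ and $j$, the vectors $y_j$ and $y_{ij}$ agree in the two runs. The events in Lemmas 2 and 3 concern only the clean execution and the original data. They therefore hold simultaneously for all attacks.

**Lemma 2.** With probability at least $1-CN^3e^{-\ell}$, every candidate of the clean execution has error at most $C\varepsilon$, and

$$\Big\|\frac1{n^2}\sum_{i,j}e_{ij}e_{ij}^\top\Big\|\le C\Big(\sigma^2+\frac{\ell R^2}n\Big).\tag{3}$$

*Proof.* Fix $i\ne j$. The pool has at least $8H$ samples, and each trial is accepted with probability at least $1/4$. By a Chernoff bound, the pool runs out with probability at most $e^{-H/4}\le e^{-\ell}$.

By Theorem 1, the conclusions of Lemma 1(b) hold for the replayed model, except with probability $CHe^{-\ell}$. Apply Lemma 1 also to $y_i$ and $y_j$. Except with probability $CHe^{-\ell}$, Replay then does not fall back to $y_i$, its output has error at most $C\varepsilon$, and $\|e_{ij}\|\le R$.

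Let $\tilde e_{ij}=e_{ij}$ if there is no fallback and $\|e_{ij}\|\le R$, and let $\tilde e_{ij}=0$ otherwise. For a fixed unit vector $u$,

$$\langle u,\tilde e_{ij}\rangle^2\le2\langle u,w-y_j\rangle^2+2\min\{\langle u,w-A(\mathbf z)\rangle^2,R^2\}.$$

Apply Theorem 1 to the minimum divided by $R^2$. Since $R^2\le H\sigma^2$,

$$\mathbb E\langle u,\tilde e_{ij}\rangle^2\le8\sigma^2+36He^{-\ell}R^2\le9\sigma^2.$$

Partition the ordered pairs $i\ne j$ into at most $2n$ classes, according to $i+j\bmod n$ and whether $i<j$. Within a class the pairs are disjoint, so the vectors $\tilde e_{ij}$ are independent. Apply Fact 2 to each class with $s=9n\sigma^2+\ell R^2$, and add the results. Since $e_{ii}=0$, a union bound over pairs and classes finishes the proof. ∎

Next we split the error into two nonnegative parts. Define

$$b(x;z)=f(x;z)-f(x_*;z)-\langle\nabla f(x_*;z),x-x_*\rangle,\qquad\phi(x)=\langle\nabla F(x_*),x-x_*\rangle.$$

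Let $b^k(x)$ be the mean of $b(x;z)$ under $\mathcal D^k$. Let $\hat b^k(x)$ be its mean on worker $k$'s validation set, and let $b(x)=\frac1n\sum_kb^k(x)$. On $X$,

$$F(x)-F(x_*)=b(x)+\phi(x),\qquad0\le b(x;z)\le4,\qquad\phi(x)\ge0,\qquad|b^k(x)-b(x)|\le4\zeta.$$

With $\omega(t)=\min\{t,Lt^2\}$, we also have

$$b(y;z)\le2b(x;z)+2\omega(\|y-x\|).\tag{4}$$

The linear bound in (4) holds because $b(\cdot;z)$ is $2$-Lipschitz. For the quadratic bound, $b(\cdot;z)$ is nonnegative and $L$-smooth on $\mathbb R^d$. Hence $\|\nabla b(x;z)\|^2\le2Lb(x;z)$, and Taylor's inequality gives $b(y;z)\le2b(x;z)+L\|y-x\|^2$.

Let $\mathcal Y_i$ be the set of all values that Replay$(i,\cdot)$ can return from worker $i$'s pool, over all input trajectories and all coins. Every such value is $y_i$ or is determined by a subsequence of the pool. Thus $|\mathcal Y_i|\le2^m$. All members of $\mathcal Y_i$ are within $R$ of $y_i$, and the set is independent of the validation data.

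**Lemma 3.** Let the constant in $\tau$ be large enough. With probability at least $1-CN^3e^{-\ell}$, the following hold for truthful votes.

(a) Every worker approves every candidate of the clean execution.

(b) Every $y\in X$ approved by some worker has $\phi(y)\le C\varepsilon$.

(c) Every $y\in\bigcup_i\mathcal Y_i$ approved by at least $n/3$ workers has $b(y)\le C(\varepsilon+\omega(R)/n)$.

*Proof.* Condition on pools and coins for which the conclusions of Lemma 2 hold. By Hoeffding's inequality and Fact 1, with the stated probability,

$$|\hat F^k(y_{ij})-\hat F^k(x_*)|\le C\varepsilon,\qquad\|\nabla\hat F^k(x_*)-\nabla F(x_*)\|\le C\varepsilon$$

for all $i,j,k$ in the clean execution. The first bound includes $y_{kk}=y_k$ and gives (a).

If worker $k$ approves $y\in X$, the two bounds together imply

$$\hat b^k(y)+\phi(y)\le\hat F^k(y)-\hat F^k(x_*)+C\varepsilon\le C\varepsilon.\tag{5}$$

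This gives (b).

For (c), let $W=\min\{4,2\omega(R)\}$. A random variable $U\in[0,W]$ satisfies $\mathbb Ee^{-U/W}\le e^{-\mathbb EU/(2W)}$. Independent variables of this kind therefore satisfy

$$\sum\mathbb EU\le2\sum U+2Wt$$

except with probability $e^{-t}$.

Apply this to $U=\min\{b(y;z),W\}$, where $z$ ranges over the validation samples of a set $V$ of at least $n/3$ workers. There are at most $n2^{m+n}$ pairs $(y,V)$, so $t=m+2n+\ell$ covers all of them except with probability $e^{-\ell}$. If all workers in $V$ approve $y$, then (5) yields

$$\frac1{|V|}\sum_{k\in V}\mathbb E_{z\sim\mathcal D^k}\min\{b(y;z),W\}\le C\varepsilon+\frac{CW(m+n+\ell)}N\le C\Big(\varepsilon+\frac{\omega(R)}n\Big).$$

For $y\in\mathcal Y_i$, inequality (4) gives

$$b(y;z)\le\min\{b(y;z),W\}+2b(y_i;z).$$

Take expectations and average over $k\in V$. Claim (c) follows from $b(y_i)\le C\varepsilon$ and $|b^k-b|\le4\zeta$. ∎

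**Lemma 4.** Let $c_{ij}$ be feasible in Definition 2, with objective value $v^2$. There is a convex combination $\bar x$ of admitted candidates pushed by honest workers such that

$$\|\hat x-\bar x\|\le v\sqrt{q/(n-2q)}.$$

*Proof.* Let $\pi_j=\sum_ic_{ij}$, and ignore indices with $\pi_j=0$. The constraints give

$$\beta_j:=\frac1{\pi_j}\sum_{i\in B}c_{ij}\le\frac q{n-q}.$$

Set $\bar c_{ij}=c_{ij}/(1-\beta_j)$ for honest $i$ and $\bar c_{ij}=0$ otherwise. Let $\bar x=\sum\bar c_{ij}y_{ij}$.

For each $j$ we have $\sum_i(c_{ij}-\bar c_{ij})=0$. Therefore $\hat x-\bar x=\sum(c_{ij}-\bar c_{ij})e_{ij}$. For every unit vector $u$, Cauchy–Schwarz gives

$$\langle u,\hat x-\bar x\rangle^2\le v^2\sum_{c_{ij}>0}\frac{(c_{ij}-\bar c_{ij})^2}{c_{ij}}=v^2\sum_j\pi_j\frac{\beta_j}{1-\beta_j}\le\frac{v^2q}{n-2q}.\qquad∎$$

*Proof of Theorem 2.* By the choice of $\ell$, the conclusions of Lemmas 2 and 3 hold together with probability at least $1-p$.

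Take $n-q$ honest workers and put weight $(n-q)^{-2}$ on each ordered pair of them. These weights are feasible by Lemma 3(a). By (3), the weights chosen by the server have objective value at most $C(\sigma^2+\ell R^2/n)$. Lemma 4 gives a point $\bar x$ with

$$\|\hat x-\bar x\|\le r:=C\sqrt\delta\,\big(\sigma+R\sqrt{\ell/n}\big).$$

Each admitted candidate has at least $n-2q\ge n/3$ honest approvals. Since $\phi$ is affine, Lemma 3(b) gives $\phi(\hat x)\le C\varepsilon$.

A candidate pushed by an honest worker $i$ lies in $\mathcal Y_i$, even if it imitates a Byzantine worker. Lemma 3(c) and convexity therefore bound $b(\bar x)$. With (4), we obtain

$$F(\hat x)-F(x_*)\le C\big(\varepsilon+\omega(r)+\omega(R)/n\big).$$

Substituting the parameters gives

$$R\le C\sqrt{\ell n}\,\rho/\lambda,\qquad r\le C\ell\big(\lambda+\sqrt\delta\,\rho/\lambda\big).$$

By the definition of $\lambda$, either $\sqrt\delta\rho/\lambda\le\lambda$ or $L\rho^2/\lambda^2\le\lambda$. In the first case, use $\omega(t)\le t$ and $1/n\le\delta$. In the second, use $\omega(s+t)\le2s+4Lt^2$. Both cases give $\omega(r)+\omega(R)/n\le C\ell^2\lambda$. ∎

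### A.4 Proof of Corollary 1

For an integer $1\le g\le n/(3q)$, form $\lfloor n/g\rfloor$ groups of $g$ workers. Each group simulates one worker with $gm$ samples by passing iterates and loss values among its members. At most $q$ groups contain a Byzantine worker. Theorem 2 bounds the error by

$$C\ell^2\big((gm)^{-1/2}+(g\delta/N)^{1/4}\big).$$

Take $g$ to be the allowed integer nearest to $(N/(\delta m^2))^{1/3}$. The three terms of the corollary correspond to this value lying above, below and within the allowed range. ∎

### A.5 Proof of Theorem 3

**Step 1: elementary bounds.** We first prove the standard bound

$$\mathbb E[F(\hat x)-F(x_*)]\ge c\big(N^{-1/2}+\delta/\sqrt m+\delta\zeta\big).\tag{6}$$

Use $f(x;z)=-zx_1$ with $z\in[-1,1]$, where $x_1$ is the first coordinate. Suppose two instances have overall means $\pm\theta$, and the server's views are within total variation $1/2$. Then the expected error is at least $\theta/2$ on one of them. There are three constructions.

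- Take random signs with means $\pm c/\sqrt N$, and no attack.
- Take random signs with means $\pm c\delta/\sqrt m$. The laws $P_\pm$ of one dataset are within total variation $\delta'=\delta/8$. Hence there are laws $Q_\pm$ with $(1-\delta')P_++\delta'Q_+=(1-\delta')P_-+\delta'Q_-$. Replace each dataset by a draw from $Q_\pm$ independently with probability $\delta'$. Abandon the attack if this affects more than $q$ workers, which has probability at most $1/8$.
- Give $q$ workers the constant sample $\pm\zeta$ and all others the sample $0$. Poison those $q$ datasets to $0$.

For the rest of the proof, set

$$\eta=c_1\min\{\rho_*^{1/2},(L\rho_*^2)^{1/3}\},\qquad\kappa=c_0\rho_*/\eta^2,\qquad r=\kappa\eta.$$

The constant $c_0$ is fixed in Step 3. We then take $c_1\le1$ small enough that $\omega(r)\ge86\eta$ and $r\ge\sqrt{\rho_*}\ge N^{-1/2}$.

It remains to prove a lower bound of $c\eta$. Since $\rho_*\le\delta\zeta+\delta/\sqrt m+N^{-1/2}$, inequality (6) lets us assume

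$$\eta\ge100(\rho_*+N^{-1/2}).\tag{7}$$

Call a quantity *negligible* if it can be made an arbitrarily small multiple of $\eta$ by increasing the constant in $d\ge CN^2$.

**Step 2: reduction to planting a direction.** Write $\Gamma=\mathcal N(0,I/d)$, and let $[g]$ be the projection of $g$ onto the ball of radius $3$.

A *planting* is a random experiment with two phases. First, it draws distributions $P^1,\dots,P^n$ on $\mathbb R^d$ and a set $B$ of at most $q$ workers, and then $m$ independent vectors from each $P^i$. Second, it uses an independent vector $u\sim\Gamma$ to modify the vectors of the workers in $B$.

Let $Y$ denote the resulting data, possibly with side information, and let $\nu=\frac1n\sum_i\mathbb E_{g\sim P^i}[g]$. We require functions $\hat\nu(Y)$ and $\kappa(Y)\ge\kappa$ such that

$$\mathbb E[u\mid Y]=\kappa(Y)\hat\nu(Y),\qquad\mathbb E\|\nu-\hat\nu\|\le\eta/8,\qquad\mathbb E\|\nu\|\ge\eta/2.\tag{8}$$

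We also require that, except with negligible probability, every two $P^i$ have a coupling with $\mathbb E\|g-g'\|\le6\zeta$. We show that a planting gives the lower bound.

*The losses.* For each $N$-element set $S\subset[2N]$, draw $u_S\sim\Gamma$ independently. For $t\in[2N]$, define the convex set

$$\mathcal C_t=\{x:\langle u_S,x\rangle\le r/8\text{ for all }S\ni t\}.$$

A sample of worker $i$ consists of $g\sim P^i$, an independent uniform index $t\in[2N]$, and the list $(u_S)_{S\ni t}$. Its loss is

$$f(x;z)=-\frac16\langle[g],x\rangle+\frac12h\Big(\min_{y\in\mathcal C_t}\|x-y\|\Big).$$

Here $h$ is the Huber function with curvature $K=\min\{L,16/r\}$. That is, $h(s)=Ks^2/2$ for $s\le1/K$, and $h(s)=s-1/(2K)$ otherwise.

The second term of the loss is half the Moreau envelope of a distance function, so Assumption 1 holds. Assumption 2 holds except with negligible probability. We also have $h(r/16)\ge\omega(r)/512\ge\eta/6$.

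*The attack.* The attacker finds the first set $S^*$ that contains none of the $N$ sampled indices. It runs the planting with $u=u_{S^*}$, and leaves all indices and lists unchanged.

No list contains $u$. The indices and lists are therefore independent of the planting, and (8) remains valid after conditioning on them and on the algorithm's coins.

*A good model exists.* The unit vector $x^\circ=\nu/\|\nu\|$ is independent of all the $u_S$. It lies in every $\mathcal C_t$ except with probability $4^Ne^{-dr^2/128}$, which is negligible. Up to a negligible term, $\mathbb EF(x^\circ)\le-\eta/12$.

*The algorithm does worse.* A new index belongs to $S^*$ with probability $1/2$. Hence

$$F(\hat x)\ge-\frac16\langle\nu,\hat x\rangle+\frac14h\Big(\frac{(\langle u,\hat x\rangle-r/8)_+}{\|u\|}\Big).$$

The event $\|u\|>2$ contributes negligibly, so we may replace the denominator by $2$. Put $G=\langle\hat\nu,\hat x\rangle$. Jensen's inequality and (8) give, up to a negligible term,

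$$\mathbb EF(\hat x)\ge-\frac\eta{48}+\mathbb E\Big[-\frac G6+\frac14h\Big(\frac{(\kappa(Y)G-r/8)_+}2\Big)\Big].$$

If $G\le\eta/4$, the bracket is at least $-\eta/24$. If $G>\eta/4$, the argument of $h$ is at least $\kappa G/4$. Convexity then gives

$$h(\kappa G/4)\ge\frac{4G}\eta\,h(r/16)\ge\frac{2G}3,$$

so the bracket is nonnegative.

Thus $\mathbb EF(\hat x)\ge-\eta/16$, and the expected error is at least $\eta/48$, both up to negligible terms. Errors are at most $2$, so instances that violate Assumption 2 contribute negligibly. Some fixed admissible instance therefore has expected error at least $\eta/100$.

**Step 3: three plantings.** We use the construction for the largest of the three terms of $\rho_*$. In each case, replacing $[g]$ by $g$ changes $\nu$ negligibly in expectation, by concentration of Gaussian norms.

*The term $\sqrt{\delta/N}$.* Draw $\mu\sim\mathcal N(0,\eta^2I/d)$ and set every $P^i=\mathcal N(\mu,I/d)$. Choose $B$ uniformly among the sets of size $q$.

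The attacker draws $qm$ vectors from $\Gamma$, conditioned on their sum being $\sqrt{qm}\,u$. It adds $\mu$ to each and reports them. Unconditionally, these vectors are independent draws from $P^i$. So $Y$ is an IID sample given $\mu$, and $(\mu,Y)$ is independent of $B$.

Let $\hat\nu$ be the average of all $N$ reported vectors. Then $\mathbb E\|\mu-\hat\nu\|\le N^{-1/2}$. Averaging over $B$ gives

$$\mathbb E[u\mid Y]=\sqrt{qm}\,\big(\hat\nu-\mathbb E[\mu\mid Y]\big)=\frac{\sqrt{qm}}{1+N\eta^2}\,\hat\nu.$$

By (7), condition (8) holds with $\kappa(Y)\ge\sqrt{\delta/N}/(2\eta^2)$.

*The term $\delta\zeta$.* Split the workers into $k=\lceil n/q\rceil$ blocks, with population fractions $\pi_l\le\delta$. Draw $\mu\sim\mathcal N(0,\eta^2I/d)$ and $\xi_1,\dots,\xi_k\sim\Gamma$ independently. Workers in block $l$ have the point mass at

$$g_l=\mu+\zeta\Big(\xi_l-\sum_s\pi_s\xi_s\Big).$$

The coupling requirement holds by concentration of Gaussian norms. In each coordinate, $(g_1,\dots,g_k)$ has precision matrix $dM$, where

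$$M=\frac{I-\mathbf 1\mathbf 1^\top/k}{\zeta^2}+\frac{\pi\pi^\top}{\eta^2}.$$

Let $T=\sum_l\sqrt{M_{ll}}$. By (7), $T\le k/\zeta+1/\eta\le3/(\delta\zeta)$. The attacker chooses block $J$ with probability $\sqrt{M_{JJ}}/T$ and replaces its vector by

$$\mathbb E[g_J\mid(g_l)_{l\ne J}]+u/\sqrt{M_{JJ}}.$$

This resamples $g_J$ from its conditional law. Hence $Y=(Y_1,\dots,Y_k)$ is independent of $J$, and $u=(MY)_J/\sqrt{M_{JJ}}$. With $\hat\nu=\sum_l\pi_lY_l$,

$$\mathbb E[u\mid Y]=\frac1T\sum_l(MY)_l=\frac{\hat\nu}{T\eta^2}.$$

We have $\sum_l\pi_lg_l=\mu$ and $M_{JJ}\ge1/(2\zeta^2)$, so $\mathbb E\|\mu-\hat\nu\|\le2\delta\zeta$. By (7), condition (8) holds with $\kappa(Y)\ge\delta\zeta/(3\eta^2)$.

*The term $\delta/m$.* Let $s=10^{-4}q/N$ and $k=\lceil\eta^2/s^2\rceil$. For small enough $c_1$, we have $ks\le1$.

Give each of the $N$ positions an independent label, which equals each $l\in[k]$ with probability $s$ and is blank otherwise. Call a label $l\in[k]$ *rare* if it occurs at most $q$ times. By Markov's inequality, each label is rare with probability at least $1-10^{-4}$.

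Draw $J$ uniformly from $[k]$, and condition on $J$ being rare. Draw $v_l\sim\Gamma$ independently for $l\ne J$, and set $v_J=u$. A position with label $l$ holds $v_l$, and a blank position holds $0$.

This is a planting. Every $P^i$ puts mass $s/(1-s)$ on each $v_l$ with $l\ne J$, and the remaining mass on $0$. The set $B$ consists of the workers that hold label $J$. Given the positions of that label, all other positions are independent draws from $P^i$. The positions with label $J$ can be viewed as fresh draws that the attacker overwrites with $u$.

Let $Y$ contain all labels and all the $v_l$. Let $\mathcal R$ be the set of rare labels, and let $\hat\nu=s\sum_{l\in\mathcal R}v_l$. Given $Y$, the index $J$ is uniform on $\mathcal R$, so

$$\mathbb E[u\mid Y]=\frac{\hat\nu}{s|\mathcal R|},\qquad\frac1{s|\mathcal R|}\ge\frac s{2\eta^2}.$$

The mean of $P^i$ is $\mu=\frac s{1-s}\sum_{l\ne J}v_l$. It is an isotropic Gaussian vector with $\mathbb E\|\mu\|^2\ge\eta^2-s^2$. After the conditioning, the expected number of labels that are not rare is at most $2\cdot10^{-4}k$. Hence

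$$\mathbb E\|\mu-\hat\nu\|^2\le8\cdot10^{-4}ks^2+4ks^4+s^2\le\eta^2/100,$$

and (8) follows.

The largest of the three terms is at least $\rho_*/3$, so $c_0=10^{-5}$ works in all three cases. Together with (6), this proves the theorem. ∎
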